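# Which Wasserstein Type Is the Most Tractable? Reductions and a Sharp Threshold for Distributionally Robust Two-stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein ambiguity set is specified by a radius, a reference norm $\|\cdot\|_p$ and a type $\tau\in[1,\infty]$. For distributionally robust two-stage stochastic programs (DRTSP), Xie (2019) found several exact reformulations at $\tau=\infty$ and took them as evidence that this type is more tractable than the finite ones. This paper compares the types on a common class of recourse problems, with the radius as part of the input, and finds the opposite order. Every type reduces to every higher type. The reduction is exact on binary support. On continuous support it loses a factor $1+\epsilon$ under a mild tail condition, and some loss is necessary unless P = NP. Higher types can be strictly harder, and the transition occurs at $\tau=p$. For transportation recourse with bounded integer costs, exact reformulations of polynomial size exist on binary support if and only if $\tau\le p$, and on continuous support if and only if $\tau\le p$ or $p=1$. For nonnegative supermodular recourse with $m$ binary parameters, the worst-case cost can be approximated within $m^{(\tau/p-1)_+}$, and this exponent is optimal unless NP = RP.

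**Key words:** Distributionally Robust, Two-stage, Wasserstein Type, Reformulation, Hardness of Approximation.

## 1. Introduction

### 1.1. Setting

We study the DRTSP

$$
v^*=\min_{x\in\mathcal X}\ c^\top x+\mathcal Z_\tau(x),\qquad \mathcal Z_\tau(x)=\sup_{\mathbb P\in\mathcal P_\tau}\mathbb E_{\mathbb P}[Z(x,\tilde\xi)],
$$

with recourse function

$$
Z(x,\xi)=\min_y\{(Q\xi_q+q)^\top y:\ T(x)\xi_T+Wy\ge h(x)\}.\tag{1}
$$

The maps $T$ and $h$ are affine, and $\xi=(\xi_q,\xi_T)$ ranges over a support $\Xi\subseteq\mathbb R^m$. Either block of $\xi$ may be absent.

Given samples $\zeta^1,\dots,\zeta^N\in\Xi$ and a radius $\theta>0$, the ball $\mathcal P_\tau$ of finite type $\tau$ consists of the mixtures $\frac1N\sum_j\mathbb P_j$ of distributions on $\Xi$ with

$$
\frac1N\sum_{j\in[N]}\mathbb E_{\mathbb P_j}\|\tilde\xi-\zeta^j\|_p^\tau\le\theta^\tau.\tag{2}
$$

For $\tau=\infty$, each $\mathbb P_j$ must be supported within distance $\theta$ of $\zeta^j$. The balls shrink as $\tau$ grows.

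Xie (2019) derived linear and conic reformulations of $\mathcal Z_\infty$ on continuous and binary supports, and concluded that type $\infty$ offers more tractability than finite types. Sufficient conditions for one type do not, however, compare it with another. We therefore ask: *once the recourse class and the norm are fixed, how does the complexity of DRTSP depend on the type?*

### 1.2. Related Literature

Three lines of work bear on this question.

(i) *Finite types.* Duality was established by Mohajerin Esfahani and Kuhn (2018), Blanchet and Murthy (2019) and Gao and Kleywegt (2023). Hanasusanto and Kuhn (2018) gave a copositive reformulation for $\tau=p=2$. Under constraint uncertainty they gave a linear one for $\tau=p=1$, and they proved NP-hardness for $\tau=1<p$ with general recourse. Subramanyam et al. (2020) obtained hardness results and sufficient conditions for tractability on binary support. Byeon (2025) compared the solutions produced by types 1 and 2.

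(ii) *Type $\infty$.* Bertsimas et al. (2022) studied approximations by decision rules. On continuous support with constraint uncertainty, Xie (2019) obtained linear programs for $p=\infty$ when $T(x)$ has one sign (his Theorem 1), and for $p=1$ when the objective is deterministic (his Theorem 3). For binary objective uncertainty he assumed an integral dual polyhedron when $p=\infty$ (his Theorem 4). When $p<\infty$, he also needed integrality to survive a cardinality constraint (his Theorem 5). Such constraints are known to make robust network flow problems hard (Atamtürk and Zhang 2007).

(iii) *Structured recourse.* Supermodularity and lattice structure have been used for ambiguity sets given by marginal information (Lu et al. 2015, Chen et al. 2022, Long et al. 2024). Jiang et al. (2019) used the separability of the transport cost at $\tau=p$ in appointment scheduling.

To our knowledge, earlier work neither orders the types by complexity nor locates the type at which a recourse class becomes hard.

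### 1.3. Contributions

(i) **Lower types reduce to higher types.** The reduction is exact on binary support (Theorem 4) and loses a factor $1+O(\epsilon)$ on continuous support (Theorem 1). Xie's Theorems 1 and 3 therefore yield approximation schemes for every finite type (Proposition 1).

(ii) **In those two settings, the advantage of type $\infty$ is exactness.** Every type $1<\tau<\infty$ is NP-hard to evaluate exactly with just one random parameter (Proposition 2).

(iii) **There is a sharp threshold at $\tau=p$.** For transportation recourse we give compact exact reformulations up to the threshold (Theorems 2 and 5). Above it, except when $p=1$ on continuous support, we prove strong NP-hardness and unconditional lower bounds on reformulation size (Theorem 3 and Proposition 3).

(iv) **The cost of crossing the threshold is determined.** For supermodular recourse on binary support, the optimal approximation exponent is $(\tau/p-1)_+$ (Theorem 6).

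The threshold comes from the transport cost $(\sum_i|\xi_i-\zeta_i|^p)^{\tau/p}$. For $\tau\le p$ this is a concave function of a separable sum, and hence an infimum of separable costs. For $\tau>p$ it is strictly convex in that sum and can enforce a cardinality constraint.

Section 2 collects the tools. Sections 3 and 4 treat continuous and binary supports, Section 5 summarizes the results, and Section 6 concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$, $(t)_+=\max\{t,0\}$ and $z(S)=\sum_{i\in S}z_i$. The all-one vector is $e$, the incidence vector of $S$ is $e_S$, and $\mathbb I$ denotes an indicator. The conjugate exponents of $p$ and $\tau$ are $p^*$ and $\tau^*$. Types and norm exponents are fixed and are rational or infinite. Xie's results are numbered as in the arXiv version.

## 2. Preliminaries

We assume throughout that $Z(x,\xi)$ is finite on $\mathcal X\times\Xi$, and we ignore distributions under which its expectation is undefined. The *premium* is

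$$
\Pi_\tau(x)=\mathcal Z_\tau(x)-\frac1N\sum_{j\in[N]}Z(x,\zeta^j)\ge0.
$$

If $Z\ge0$, a multiplicative approximation of the premium gives one of $\mathcal Z_\tau(x)$.

Let $G^j_\sigma(x,r)$ be the worst-case expected cost over the ball of type $\sigma$ and radius $r$ around the single sample $\zeta^j$. In particular,

$$
G^j_\infty(x,r)=\sup\{Z(x,\xi):\xi\in\Xi,\ \|\xi-\zeta^j\|_p\le r\}\le G^j_\sigma(x,r).
$$

For a finite set of radii $\mathcal R$ containing $0$, define

$$
\widehat{\mathcal Z}(x)=\min_{\lambda\ge0}\ \lambda\theta^\tau+\frac1N\sum_{j\in[N]}\max_{r\in\mathcal R}\big[G^j_\sigma(x,r)-\lambda r^\tau\big].\tag{3}
$$

By linear programming duality,

$$
\widehat{\mathcal Z}(x)=\max_{\nu\ge0}\Big\{\frac1N\sum_{j,r}\nu_{jr}G^j_\sigma(x,r):\ \sum_r\nu_{jr}=1\ \ \forall j,\quad\frac1N\sum_{j,r}\nu_{jr}r^\tau\le\theta^\tau\Big\}.\tag{4}
$$

**Lemma 1.** *Let $\tau<\infty$ and $\tau\le\sigma\le\infty$.*

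*(i) We have $\widehat{\mathcal Z}(x)\le\mathcal Z_\tau(x)$.*

*(ii) Multiplying the budget $\theta^\tau$ by $t\ge1$ multiplies $\Pi_\tau(x)$ by at most $t$.*

*Proof.* (i) Let $\nu$ be feasible in (4), and let $\mathbb P_{jr}$ be feasible for $G^j_\sigma(x,r)$. Since $\tau\le\sigma$, we have $\mathbb E_{\mathbb P_{jr}}\|\tilde\xi-\zeta^j\|_p^\tau\le r^\tau$. Hence the distributions $\mathbb P_j=\sum_r\nu_{jr}\mathbb P_{jr}$ satisfy (2). Take the supremum over all choices.

(ii) Mix each $\mathbb P_j$, with weight $1/t$, with the point mass at $\zeta^j$. This divides both the transport cost and the gain over the sample average by $t$. ∎

By the argument for (ii), small relative changes in transport costs or in the budget cause small relative changes in the premium. Irrational powers can thus be rounded. "Computable in polynomial time" will mean computable to any prescribed number of bits.

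We also use the following published results.

**Property 1.**

(i) (Duality; Blanchet and Murthy 2019, Gao and Kleywegt 2023.) If $\tau<\infty$, $\Xi$ is closed and $Z(x,\cdot)$ is Lipschitz on $\Xi$, then

$$
\mathcal Z_\tau(x)=\inf_{\lambda\ge0}\ \lambda\theta^\tau+\frac1N\sum_{j\in[N]}\sup_{\xi\in\Xi}\big[Z(x,\xi)-\lambda\|\xi-\zeta^j\|_p^\tau\big].\tag{5}
$$

(ii) (Supermodularity; Grötschel et al. 1988.) A supermodular function on $\{0,1\}^m$ can be maximized in polynomial time given its values. Linear programs with a polynomial separation algorithm are solvable in polynomial time.

(iii) (Lifts.) A *lift* represents a convex set as the projection of a linear or semidefinite system. A polytope with the origin in its interior and its polar have the same minimum lift sizes, up to an additive constant (Yannakakis 1991, Gouveia et al. 2013). The correlation polytope $\operatorname{conv}\{aa^\top:a\in\{0,1\}^n\}$ needs linear lifts of size $2^{\Omega(n)}$ (Fiorini et al. 2015) and semidefinite lifts of size $2^{\Omega(n^{2/13})}$ (Lee et al. 2015).

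(iv) (Unique satisfiability; Valiant and Vazirani 1986.) Unless NP = RP, no polynomial algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment.

(v) (Finite fields; Berlekamp 1970, Shoup 1990.) Over a finite field of characteristic two, one can find all roots of a nonzero polynomial and construct an irreducible polynomial of a given degree. Both take deterministic time polynomial in the degree and the logarithm of the field size.

An *exact reformulation* means a lift of the epigraph of $\mathcal Z_\tau$. This includes second-order conic reformulations.

## 3. Continuous Support: Tractable Reformulations and Complexity Analysis

We first transfer tractability from higher types to lower ones. We then classify all pairs $(\tau,p)$ for transportation recourse.

### 3.1. Tractable Reformulation I: From Higher Types to Lower Types

Put $g_j(r)=G^j_\infty(x,r)-Z(x,\zeta^j)$ and $\widehat\Pi(x)=\widehat{\mathcal Z}(x)-\frac1N\sum_jZ(x,\zeta^j)$. Each $g_j$ is nonnegative and nondecreasing.

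**Theorem 1.** *Let $\tau<\infty$, $\tau\le\sigma\le\infty$ and $\epsilon\in(0,1]$. Suppose that $\Delta\ge N\theta/\epsilon$ satisfies*

$$
g_j(r)\le(1+\epsilon)(r/\Delta)^\tau g_j(\Delta)\qquad\forall r\ge\Delta,\ j\in[N].\tag{6}
$$

*Let $\mathcal R$ consist of $0$ and the radii $\Delta(1+\epsilon)^{-i}$, $i=0,1,\dots$, down to the first that is at most $\epsilon\theta$. Then*

$$
\widehat\Pi(x)\le\Pi_\tau(x)\le(1+2\epsilon)^{\tau+1}\,\widehat\Pi(x).
$$

*Proof.* The first inequality is Lemma 1(i). For the second, take distributions satisfying (2), and let $\tilde r_j=\|\tilde\xi-\zeta^j\|_p$ under $\mathbb P_j$. Their gain over the sample average is at most $\Gamma=\frac1N\sum_j\mathbb E\,g_j(\tilde r_j)$.

Turn the law of $\tilde r_j$ into a measure $\nu_j$ on $\mathcal R$ as follows. Mass at $r\le\Delta$ moves up to the next point of $\mathcal R$, which is at most $(1+\epsilon)r+\epsilon\theta$. Mass at $r>\Delta$ moves to $\Delta$ and is multiplied by $(r/\Delta)^\tau$, which preserves its transport cost. These measures satisfy three bounds:

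- By Minkowski's inequality, $\frac1N\sum_{j,r}\nu_{jr}r^\tau\le(1+2\epsilon)^\tau\theta^\tau$.
- Each has total mass at most $1+N\theta^\tau/\Delta^\tau\le1+\epsilon$.
- By monotonicity and (6), $\frac1N\sum_{j,r}\nu_{jr}g_j(r)\ge\Gamma/(1+\epsilon)$.

Divide each $\nu_j$ by $(1+2\epsilon)^\tau$ and put the missing mass at $0$. The result is feasible in (4). Since $G^j_\sigma\ge G^j_\infty$, it shows that $\widehat\Pi(x)\ge\Gamma/(1+2\epsilon)^{\tau+1}$. ∎

Three remarks are in order.

(i) The proof applies to any support and any cost function. Condition (6) holds for all $x$ when $\Delta$ is at least the diameter of $\Xi$.

(ii) Substituting a type-$\sigma$ reformulation into (3) gives a convex model in $x$. It has $O(1+\epsilon^{-1}\log(\Delta/(\epsilon\theta)))$ copies per sample.

(iii) Enumerating transport distances is a familiar device; see, for example, Linhares and Swamy (2019). Here it serves to compare any two types.

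The unbounded supports in Xie's results need no further assumption.

**Proposition 1.** *In the settings of Theorems 1 and 3 of Xie (2019), and for every finite $\tau$, one can either detect that $\Pi_\tau(x)=\infty$ or approximate it within $1+\epsilon$. The time is polynomial in the input length $L$ and in $1/\epsilon$.*

*Proof.* Those theorems express $G^j_\infty(x,r)$ as the maximum of at most $2m$ linear programming values, with fixed constraint matrices and with costs and right-hand sides affine in $r$. Each basis is optimal on an interval of $r$, where the value is a polynomial of degree at most two. The endpoints and coefficients have encoding length polynomial in $L$. Thus, beyond a computable radius $2^{\operatorname{poly}(L)}$, each $g_j$ is a single such polynomial, which we find by interpolation.

If some degree exceeds $\tau$, moving mass $(\theta/r)^\tau$ to distance at most $r$ and letting $r\to\infty$ shows that the premium is infinite.

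Otherwise, choose $\Delta=2^{\operatorname{poly}(L)}/\epsilon\ge N\theta/\epsilon$ so that each nonzero $g_j$ lies within a factor $1\pm\epsilon/3$ of its leading term on $[\Delta,\infty)$. Then (6) holds. Apply Theorem 1 with $\sigma=\infty$ and rescale $\epsilon$. ∎

### 3.2. Tractable Reformulation II: Transportation Recourse with $\tau\le p$

Suppliers $s$ have first-stage capacities $x_s\ge0$, and customers $i\in[m]$ have demands $\xi_i$. Each available arc $(s,i)$ has an integer cost $c_{si}\ge0$, and unmet demand has a penalty $b_i\in[C]$. The *transportation recourse* is

$$
Z(x,\xi)=\min_{y,y^0\ge0}\Big\{\sum_{(s,i)}c_{si}y_{si}+b^\top y^0:\ \sum_sy_{si}+y^0_i\ge\xi_i\ \ \forall i,\quad\sum_iy_{si}\le x_s\ \ \forall s\Big\}.
$$

Its dual is

$$
Z(x,\xi)=\max\{\xi^\top\pi-x^\top w:\ 0\le\pi\le b,\ \ 0\le w\le Ce,\ \ \pi_i-w_s\le c_{si}\}.\tag{7}
$$

The bound on $w$ is harmless because $x\ge0$. By total unimodularity we may restrict (7) to integer points.

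Following Hochbaum and Naor (1994), encode these points by $u_{ik}=\mathbb I(\pi_i\ge k)$ for $k\in[b_i]$ and $v_{sk}=\mathbb I(w_s\ge k)$ for $k\in[C]$. The encodings $z=(u,v)$ are exactly the binary solutions of

$$
0\le z\le e,\qquad u_{i,k+1}\le u_{ik},\qquad v_{s,k+1}\le v_{sk},\qquad u_{ik}\le v_{s,k-c_{si}}\quad(c_{si}<k\le b_i).\tag{8}
$$

This system is totally unimodular. Write it as $Az\le d$, and write $(\zeta^j)^\top\pi-x^\top w=a^j(x)^\top z$.

**Theorem 2.** *Consider transportation recourse with $\Xi=\mathbb R^m$ and $1<\tau<\infty$. If $\tau\le p$ or $p=1$, there are explicit affine functions $f_l^\top z+f_{l0}$, $l\in\mathcal L$, such that*

$$
\begin{aligned}
\mathcal Z_\tau(x)=\inf_{\mu>0,\ \eta,\ y\ge0}\quad&\frac{\theta^\tau}{\tau\mu^{\tau-1}}+\frac1N\sum_{j\in[N]}\eta_j\\
\text{s.t.}\quad&\eta_j\ge d^\top y^{jl}+\frac{\mu}{\tau^*}f_{l0},\qquad A^\top y^{jl}=a^j(x)+\frac{\mu}{\tau^*}f_l\qquad\forall j,\ l.
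\end{aligned}\tag{9}
$$

*Here $|\mathcal L|=1$ if $\tau=p$, and $|\mathcal L|\le mC$ if $p=1$. If $\tau<p$, then $|\mathcal L|\le(m+1)^C$, and also $|\mathcal L|\le mC^{p^*}+1$ when $p^*$ is an integer.*

*Proof.* The choice $\lambda=0$ gives $+\infty$ in (5), so put $\lambda=\mu^{1-\tau}/\tau$ with $\mu>0$. The equality cases of the Hölder and Young inequalities give

$$
\sup_\xi\big[\pi^\top(\xi-\zeta^j)-\lambda\|\xi-\zeta^j\|_p^\tau\big]=\frac{\mu}{\tau^*}\|\pi\|_{p^*}^{\tau^*}.\tag{10}
$$

The $j$th supremum in (5) is therefore the maximum of $a^j(x)^\top z+\frac{\mu}{\tau^*}\|\pi\|_{p^*}^{\tau^*}$ over the binary solutions of (8). We now express $\|\pi\|_{p^*}^{\tau^*}$, on those solutions, as a maximum of affine functions of $z$.

If $p=1$, use the functions $k^{\tau^*}u_{ik}$. If $\tau\le p$, set

$$
\omega(z)=\sum_{i,k}\big(k^{p^*}-(k-1)^{p^*}\big)u_{ik}=\sum_i\pi_i^{p^*},\qquad\rho=\tau^*/p^*\ge1.
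$$

The required quantity is $\omega(z)^\rho$. By convexity it equals the maximum of the tangents to $t\mapsto t^\rho$ at the attainable values of $\omega$. The tangents coincide when $\rho=1$. Each value is determined by how many $\pi_i$ equal each of $1,\dots,C$, and it is an integer in $[0,mC^{p^*}]$ when $p^*$ is an integer. This gives the bounds on $|\mathcal L|$.

Exchange the maxima over $z$ and $l$. For each $l$ the objective is linear, so integrality may be dropped. Linear programming duality gives (9). ∎

We note the following.

(i) Model (9) is linear apart from one univariate term, which is second-order conic representable. Its size is polynomial for fixed $C$.

(ii) At $\tau=1$, (5) gives the familiar Lipschitz formula $\Pi_1(x)=\theta\|b\|_{p^*}$. At $\tau=\infty$, the condition "$\tau\le p$ or $p=1$" means $p\in\{1,\infty\}$. These are precisely the cases covered by Xie's Theorems 1 and 3.

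**Example 1.** Take the Euclidean norm. Every type $\tau\le2$ has an exact second-order conic reformulation of size polynomial in the network, $N$ and $C$. At $\tau=2$ it has one linear block per sample, in place of the general copositive model. The next result shows that this fails for every $\tau>2$. ∎

### 3.3. Complexity Analysis

**Theorem 3.** *Let $1<p<\tau\le\infty$ and $\Xi=\mathbb R^m$. For transportation recourse with $N=1$, zero shipping costs and unit penalties:*

*(i) evaluating $\mathcal Z_\tau(x)$ is strongly NP-hard, and there is no fully polynomial approximation scheme unless P = NP;*

*(ii) there are networks with $O(m)$ arcs for which every exact linear or semidefinite reformulation has size $2^{m^{\Omega(1)}}$.*

*Proof.* Take a graph $(V,E)$ with $m$ edges and no isolated vertices, and an integer $k\ge3$ with $K=\binom k2\le m$. The customers are the edges. Each has a private supplier of capacity $1-1/p$. Each vertex $v$ supplies its incident edges and has capacity $\delta z_v$, where $z\in[0,1]^V$ and $\delta>0$ is chosen below. If $V(S)$ denotes the set of endpoints of $S\subseteq E$, then (7) becomes

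$$
Z(x,\xi)=\max_{S\subseteq E}\big\{\xi(S)-(1-1/p)|S|-\delta z(V(S))\big\}.\tag{11}
$$

Set $\zeta^1=0$ and $\theta=K^{1/p}$. We claim that

$$
\mathcal Z_\tau(x)=\frac Kp-\delta\min_{|S|=K}z(V(S)).\tag{12}
$$

Point masses at $e_S$ with $|S|=K$ prove "$\ge$" for every type. Since the balls are nested, it suffices to prove "$\le$" for finite $\tau$. For $\tau=\infty$ we use the instance built for any fixed finite type above $p$.

Put $\rho=\tau^*/p^*\in(0,1)$ and $\lambda=K^{1-\tau/p}/\tau$, which corresponds to $\mu=K^{1-\rho}$ in (10). Then (5) gives

$$
\mathcal Z_\tau(x)\le\frac K\tau+\max_{S\subseteq E}\big\{\phi(|S|)-\delta z(V(S))\big\},\qquad\phi(t)=\frac{K^{1-\rho}t^\rho}{\tau^*}-\frac{t}{p^*}.\tag{13}
$$

The function $\phi$ is concave, with $\phi'(K)=0$ and $\phi(K)=K/p-K/\tau$. On $[1,m]$ we have $-\phi''\ge\rho(1-\rho)/(\tau^*m^2)$. Hence $\phi(K)-\phi(t)=\Omega(m^{-2})$ for every integer $t\ne K$ in $[0,m]$.

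Choose $1/\delta$ to be a polynomially bounded integer such that $\delta|V|$ is smaller than this gap. The maximum in (13) is then attained with $|S|=K$, which proves (12).

(i) Set $z=e$. Any $K$ edges have at least $k$ endpoints, with equality only for a $k$-clique. So (12) equals $K/p-\delta k$ if a $k$-clique exists, and is at least $\delta$ smaller otherwise.

Round $\theta$ up to a rational with polynomially bounded denominator so that $\lambda\theta^\tau$ grows by less than $\delta/4$. The lower bound remains valid, and the upper bound grows by less than $\delta/4$. All numbers are now polynomially bounded, and the relative gap is inverse polynomial. This proves (i).

(ii) Fix $n\ge3$. Take one vertex for each pair of indices in $[n]$ together with an assignment of bits to that pair. Join vertices that belong to different pairs and have consistent assignments. For $k=\binom n2$, the $k$-cliques correspond to the points of $\{0,1\}^n$. The convex hull $P$ of their incidence vectors projects onto the correlation polytope, and $m=O(n^4)$.

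Let $\bar u$ be a relative interior point of $P$, and let $y$ range over the linear space parallel to $P$. For $z=e/2-y$ with $y$ small, the minimum in (12) is attained at a clique. Thus

$$
\mathcal Z_\tau(x)=\frac Kp-\frac{\delta k}2+\delta\max_{u\in P}y^\top u.
$$

Consider the affine slice of the epigraph given by

$$
\Big\{y:\ \mathcal Z_\tau(x)\le\frac Kp-\frac{\delta k}2+\delta(y^\top\bar u+\epsilon)\Big\}.
$$

In a fixed neighborhood of the origin it coincides with the scaled polar $\epsilon(P-\bar u)^\circ$. For small $\epsilon$ this polar lies in the interior of that neighborhood, so by convexity the two sets are equal. Property 1(iii) completes the proof. ∎

At type $\infty$ no finite approximation ratio is possible unless P = NP. To see this, decrease $\delta$ if necessary and add a supplier of capacity $a=K/p-\delta(k+\frac12)>0$ that serves all customers. This replaces $Z$ by $(Z-a)_+$, so the worst-case cost is positive exactly when a $k$-clique exists.

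The next result shows that the loss in Theorem 1 cannot be removed. Its gadget follows Pardalos and Vavasis (1991) and Matsui (1996).

**Proposition 2.** *For every $1<\tau<\infty$, evaluating $\mathcal Z_\tau(x)$ to polynomially many bits is NP-hard even when $N=1$, $\Xi=\mathbb R$, $Q=0$ and $T(x)\le0$. On the same instances, $\mathcal Z_\infty(x)$ is the value of one linear program.*

*Proof.* The last statement is Xie's Theorem 1.

Given a 3-CNF formula on $n$ variables, consider the polytope of pairs $(z,y)$ in which $z\in[0,1]^n$, the literal values in each clause sum to at least one, and $(z_i+z_l-1)_+\le y_{il}\le1$ for $i<l$. It is nonempty, as $z=e/2$ shows. Define

$$
\beta=\sum_i9^{-i}z_i,\qquad B=\sum_i81^{-i}z_i+2\sum_{i<l}9^{-i-l}y_{il}.
$$

Let $d_i=\min\{z_i,1-z_i\}$. We have $z_i(1-z_i)\ge d_i/2$ and $z_iz_l-y_{il}\le d_i$. Since $2\sum_{l>i}9^{-l}\le9^{-i}/4$,

$$
B-\beta^2\ge\frac14\sum_i81^{-i}d_i.
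$$

A satisfying assignment gives a point with $B=\beta^2$. If the formula is unsatisfiable, every point has some $d_i\ge1/3$, since otherwise rounding $z$ would satisfy all clauses. In that case $B-\beta^2\ge2\delta$, where $\delta=81^{-n}/24$.

Put $\kappa=(\tau^*-1)/2$. For a small rational $t\in(0,1]$, set

$$
\pi=1+t\beta\in[1,2],\qquad a=\frac1{\tau^*}+t\beta+\kappa t^2(B-\delta).
$$

Taylor's theorem gives $a-\pi^{\tau^*}/\tau^*=\kappa t^2(B-\beta^2-\delta)+O(t^3)$. Take $t$ to be a small constant multiple of $\delta$, so that the error is at most $\delta'=\kappa t^2\delta/2$.

Define $Z(\xi)=(\max_{(z,y)}\{\pi\xi-a\})_+$. By homogenization this is a linear maximization over a nonempty polytope, in which $\xi$ multiplies one nonnegative variable. Its dual has the form (1) with $Q=0$ and $T\le0$. Set $\zeta^1=0$ and $\theta=1$.

If the formula is satisfiable, some point has $a\le\pi^{\tau^*}/\tau^*$. At $\xi=\pi^{\tau^*-1}\ge1$ we then have $Z(\xi)\ge\xi^\tau/\tau$. Moving mass $\xi^{-\tau}$ there gives $\mathcal Z_\tau\ge1/\tau$.

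Otherwise every point has $a\ge\pi^{\tau^*}/\tau^*+\delta'$. Young's inequality gives $Z(\xi)\le(|\xi|^\tau/\tau-\delta')_+$, and also $Z(\xi)\le2|\xi|$. Use the first bound for $|\xi|\le(4\tau)^{1/(\tau-1)}$ and the second elsewhere. This yields $Z(\xi)\le(1/\tau-\Omega(\delta'))|\xi|^\tau$, so $\mathcal Z_\tau\le1/\tau-\Omega(\delta')$. The gap is $2^{-O(n)}$. ∎

## 4. Binary Support: Tractable Reformulations and Complexity Analysis

Now let $\Xi=\{0,1\}^m$. For finite $p$ and $\tau$, put $\gamma=\tau/p$. The transport cost is $H_j(\xi)^\gamma$, where

$$
H_j(\xi)=e^\top\zeta^j+(e-2\zeta^j)^\top\xi
$$

is the Hamming distance from $\zeta^j$.

### 4.1. Tractable Reformulation I: From Higher Types to Lower Types

**Theorem 4.** *Let $\tau<\infty$ and $\tau\le\sigma\le\infty$. Take $\mathcal R=\{k^{1/p}:k=0,\dots,m\}$ if $p<\infty$, and $\mathcal R=\{0,1\}$ if $p=\infty$. Then $\mathcal Z_\tau(x)=\widehat{\mathcal Z}(x)$ for every $x$.*

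*Proof.* Given distributions satisfying (2), let $\nu_j$ be the law of $\|\tilde\xi-\zeta^j\|_p$ under $\mathbb P_j$. It is supported on $\mathcal R$, so $\nu$ is feasible in (4). Since $Z(x,\xi)\le G^j_\sigma(x,\|\xi-\zeta^j\|_p)$, we get $\mathcal Z_\tau(x)\le\widehat{\mathcal Z}(x)$. Lemma 1(i) gives the reverse inequality. ∎

Two remarks follow.

(i) If a recourse class has polynomial-size reformulations or polynomial-time evaluation at type $\sigma$ for all radii, it has the same at every lower type. Its tractable types thus form an initial segment of $[1,\infty]$.

(ii) The words "for all radii" matter. Xie's Theorem 6 enumerates single flips at a small radius, and that result does not transfer.

### 4.2. Tractable Reformulation II: Integral Recourse Polyhedra with $\tau\le p$

Call the recourse *integral* if there are an affine map $a(x)$ and an integral polyhedron $P=\{(\xi,u):A\xi+Bu\le d\}$, on which $0\le\xi\le e$, such that

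$$
Z(x,\xi)=\max_u\{a(x)^\top u:(\xi,u)\in P\}\qquad\forall\xi\in\{0,1\}^m.\tag{14}
$$

For $k\in[m]$, let $\ell_k$ be the affine function that agrees with $t^\gamma$ at $t=k-1$ and $t=k$, and let $s_k$ be its slope.

**Theorem 5.** *If the recourse is integral and $\tau\le p<\infty$, then for all samples and radii,*

$$
\begin{aligned}
\mathcal Z_\tau(x)=\min_{\lambda\ge0,\ \eta,\ y\ge0}\quad&\lambda\theta^\tau+\frac1N\sum_{j\in[N]}\eta_j\\
\text{s.t.}\quad&\eta_j\ge d^\top y^{jk}-\lambda\ell_k(e^\top\zeta^j)&&\forall j,\ k,\\
&A^\top y^{jk}=-\lambda s_k(e-2\zeta^j),\qquad B^\top y^{jk}=a(x)&&\forall j,\ k.
\end{aligned}
$$

*Proof.* As $\gamma\le1$, concavity gives $t^\gamma=\min_k\ell_k(t)$ for $t\in\{0,\dots,m\}$. The $j$th supremum in (5) is therefore

$$
\max_{k\in[m]}\ \max_{\xi\in\{0,1\}^m}\big[Z(x,\xi)-\lambda\ell_k(H_j(\xi))\big].\tag{15}
$$

The penalty is affine in $\xi$. By (14) and integrality, the inner maximum equals the maximum of $a(x)^\top u-\lambda\ell_k(H_j(\xi))$ over $P$. Dualize this linear program. ∎

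Two classes of recourse are covered immediately.

(i) For objective uncertainty alone, (14) follows from the integrality assumption in Xie's Theorem 4. The additional cardinality assumption in his Theorem 5 is thus unnecessary for every $\tau\le p$. Convex hulls were used in a similar way at type 1 by Subramanyam et al. (2020).

(ii) Transportation recourse is integral, with a polyhedron of size polynomial in the network and $C$. Add to (8) the bounds $0\le\xi\le e$ and variables $t_{ik}\ge0$ with $t_{ik}\le u_{ik}$ and $t_{ik}\le\xi_i$. Then maximize $\sum t_{ik}-\sum x_sv_{sk}$. The system stays totally unimodular.

**Example 2 (Reliable facility location).** In Xie's running example, $x_s$ opens facility $s$, and $\xi_s$ indicates that it works. Customer $i$ has a fixed demand $d_i\ge0$. Order its unit costs as $0=c_{i(0)}\le c_{i(1)}\le\dots\le c_{i(m+1)}$, where the last is the emergency cost. Let $F_{il}$ be the set of its $l$ cheapest facilities. Then

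$$
Z(x,\xi)=\sum_i\sum_{l=0}^m d_i\,(c_{i(l+1)}-c_{i(l)})\Big(1-\sum_{s\in F_{il}}x_s\xi_s\Big)_+.
$$

Each positive part is the maximum of $u_{il}-\sum_{s\in F_{il}}x_st_{ils}$ over variables in $[0,1]$ with $u_{il}+\xi_s-t_{ils}\le1$. The constraint matrix is a bipartite incidence matrix with a signed identity appended, so it is totally unimodular.

Theorem 5 gives an exact mixed-integer linear program of polynomial size for every radius and every $\tau\le p<\infty$. For finite $p$, Xie's type-$\infty$ formulation covers one flip per sample. ∎

### 4.3. Complexity Analysis

**Proposition 3.** *Both conclusions of Theorem 3 hold on $\Xi=\{0,1\}^m$ whenever $1\le p<\tau\le\infty$.*

*Proof.* Use the same instance and the same $\lambda$. For binary $\xi$, the maximum in (11) is attained by a subset of the support of $\xi$. Hence (13) holds with $\phi(t)=t/p-\lambda t^\gamma$.

This function is concave, with $\phi'(K)=0$ and $\phi(K)=K/p-K/\tau$. On $[1,m]$ it satisfies $-\phi''\ge(\gamma-1)m^{-\gamma}/p$. Thus (12) holds for an inverse polynomial $\delta$, and the rest of the proof is unchanged. ∎

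We now determine how quickly the difficulty grows above the threshold. The lower bound hides a set inside a truncated rank function, as in Svitkina and Fleischer (2011). It makes that function explicit by combining a code with unique satisfiability, an idea of Dobzinski and Vondrák (2012).

The code must have very short codewords that can be recovered from very large sets. The construction and decoding argument below are those of Parvaresh and Vardy (2005) and Guruswami et al. (2009). We include the proof for the parameters we need.

**Lemma 2.** *Fix an integer $s\ge2$. For each $n\ge2$ there are a ground set of size $m=\Theta(n^{(s+1)^2})$ and subsets $R_w$, $w\in\{0,1\}^n$, of common size $F=\Theta(n^{s+1})$, with the following property. Given $S$ with $|S|<n^{s^2}$, all $w$ with $R_w\subseteq S$ can be listed in time polynomial in $n$.*

*Proof.* Put $D=n^s$. Let $F$ be the least power of two that is at least $snD$, and let $\mathbb F$ be the field of that size. Construct an irreducible polynomial $J\in\mathbb F[Y]$ of degree $n$.

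Identify $w$ with the polynomial of degree less than $n$ whose coefficients are its bits. Put $w_i=w^{D^i}\bmod J$ and

$$
R_w=\{(y,w_0(y),\dots,w_{s-1}(y)):y\in\mathbb F\}\subseteq\mathbb F^{s+1}.
$$

Suppose $|S|<D^s$. Linear algebra gives a nonzero polynomial $U(Y_0,\dots,Y_{s-1})$, of degree less than $D$ in each variable, that vanishes on the last $s$ coordinates of every point of $S$.

If $R_w\subseteq S$, then $U(w_0(Y),\dots,w_{s-1}(Y))$ has $F$ roots and degree less than $snD\le F$, so it is zero. Reducing modulo $J$ shows that $w$ is a root, in the field $\mathbb F[Y]/(J)$, of

$$
U(X,X^D,\dots,X^{D^{s-1}}).
$$

This polynomial has degree less than $D^s$. It is nonzero because distinct monomials of $U$ give distinct powers of $X$. Find its roots by Property 1(v) and test each one. ∎

**Theorem 6.** *Let $p<\infty$. Consider DRTSP in which $Z(x,\cdot)$ is nonnegative and supermodular on $\{0,1\}^m$.*

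*(i) If $\tau\le p$, then $\mathcal Z_\tau(x)$ is computable in polynomial time.*

*(ii) If $p<\tau<\infty$, it can be approximated in polynomial time within a factor $m^{\tau/p-1}$.*

*(iii) Unless NP = RP, the factor in (ii) cannot be improved to $m^{\tau/p-1-\epsilon}$ for any fixed $\epsilon>0$, and no finite factor is achievable at $\tau=\infty$. This holds with $N=1$ and constraint uncertainty only.*

*Proof.* (i) By (5) and (15), $\mathcal Z_\tau(x)$ is the value of a linear program in $(\lambda,\eta)$ with constraints $\eta_j\ge Z(x,\xi)-\lambda\ell_k(H_j(\xi))$ for all $j$, $k$ and $\xi$. For fixed $j$ and $k$, separation maximizes a supermodular function. Property 1(ii) applies.

(ii) Let $\mathcal Z'$ be the worst-case cost when the norm $\|\cdot\|_p$ is replaced by $\|\cdot\|_\tau$. Its transport cost is $H_j$, and it is computable by (i). On $\Xi$ we have $H_j\le H_j^\gamma\le m^{\gamma-1}H_j$. Together with Lemma 1(ii) and $Z\ge0$, this gives

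$$
\mathcal Z_\tau(x)\le\mathcal Z'(x)\le m^{\gamma-1}\mathcal Z_\tau(x).
$$

(iii) Take a formula on $n$ variables with at most one satisfying assignment. Apply Lemma 2 with a large constant $s$, put $\alpha=n^{s^2}-1$, and define

$$
f(S)=\max\big\{|S|-\alpha,\ \ \mathbb I(R_w\subseteq S\text{ for some satisfying }w)\big\}.
$$

*The function $f$ is supermodular.* If the formula is unsatisfiable, then $f(S)=(|S|-\alpha)_+$, a convex function of $|S|$. If $w$ is its unique solution, then

$$
|S|-f(S)=\min\{\alpha,\ |S|-\mathbb I(R_w\subseteq S)\}.
$$

The second entry is nondecreasing and submodular. Truncating such a function at a constant preserves submodularity.

*The function $f$ is a recourse function.* If $|S|>\alpha$, the indicator does not affect $f(S)$. If $|S|\le\alpha$, Lemma 2 computes the indicator in polynomial time. We can therefore construct in polynomial time a circuit of NAND gates that, on input $e_S$, outputs the indicator when $|S|\le\alpha$ and zero otherwise.

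Feed $\xi$ to this circuit. For a gate with inputs $a,b$ and output $y$, impose

$$
y\ge1-a,\qquad y\ge1-b,\qquad y\le2-a-b,\qquad y\le1.
$$

For binary $\xi$, these constraints force every gate to take its Boolean value. Minimize $t$ subject to them and to $t\ge e^\top\xi-\alpha$ and $t\ge y_{\rm out}$. This is a program of the form (1) with $Q=0$, and its value at $e_S$ is $f(S)$.

*The gap.* Let $\zeta^1=0$, and first take $\tau<\infty$ and $\theta=1$. If $w$ satisfies the formula, moving mass $F^{-\gamma}$ to $e_{R_w}$ gives $\mathcal Z_\tau\ge F^{-\gamma}$. If the formula is unsatisfiable, then $f(S)\le\alpha^{1-\gamma}|S|^\gamma$ for all $S$, so $\mathcal Z_\tau\le\alpha^{1-\gamma}$. The ratio of these bounds is

$$
\alpha^{\gamma-1}F^{-\gamma}=\Theta(m^{\kappa_s}),\qquad\kappa_s=\frac{s^2(\gamma-1)-(s+1)\gamma}{(s+1)^2}.
$$

Since $\kappa_s\to\gamma-1$, we can fix $s$ with $\kappa_s>\gamma-1-\epsilon$. An approximation within $m^{\gamma-1-\epsilon}$ would then distinguish the two cases for all large $n$. By Property 1(iv), this implies NP = RP.

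For $\tau=\infty$, take $\theta=\lceil F^{1/p}\rceil$. For large $n$ we have $F\le\theta^p\le\alpha$. The worst-case cost is then one in the satisfiable case and zero otherwise. ∎

The bound in part (ii) holds for every $x$. If first-stage costs are nonnegative, solving DRTSP with $\mathcal Z'$ in place of $\mathcal Z_\tau$ therefore gives a decision within the same factor of optimal.

## 5. Summary of Main Results and Formulation Recommendations

Table 1 lists the classifications. In its first two rows, "hard" means strongly NP-hard and without exact linear or semidefinite reformulations of polynomial size.

**Table 1.** Complexity as a function of the type, for finite $p$.

| Recourse and support | $\tau\le p$ | $p<\tau<\infty$ | $\tau=\infty$ |
|---|---|---|---|
| Transportation with bounded integer costs, $\mathbb R^m$, $p>1$ | Compact conic program (Theorem 2) | Hard (Theorem 3) | Hard (Theorem 3) |
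| Integral, $\{0,1\}^m$ | Compact linear program (Theorem 5) | Hard (Proposition 3) | Hard (Proposition 3) |
| Nonnegative supermodular, $\{0,1\}^m$ | Polynomial time (Theorem 6) | Optimal approximation exponent $\tau/p-1$ (Theorem 6) | No finite ratio (Theorem 6) |

On computational grounds, the results suggest the following choices.

**Case 1.** If a type-$\infty$ reformulation is available for all radii and a finite type is preferred, insert that reformulation into (3).

**Case 2.** If the recourse belongs to a class in Table 1, choose $\tau\le p$. The choice $\tau=p$ gives the smallest of our formulations.

**Case 3.** If such a class must be used with a finite type $\tau>p$, replace the norm exponent $p$ by $\tau$. Since $\|\cdot\|_\tau^\tau\le\|\cdot\|_p^\tau\le m^{\tau/p-1}\|\cdot\|_\tau^\tau$, the model stays conservative, and by Lemma 1(ii) its premium grows by at most a factor $m^{\tau/p-1}$.

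## 6. Conclusion

When the radius is unrestricted, type $\infty$ is the hardest Wasserstein type for DRTSP. This holds exactly on binary support, and up to an arbitrarily small relative error on continuous support under a mild tail condition. For transportation, integral and supermodular recourse, tractability ends at $\tau=p$, apart from the $1$-norm on continuous support. For supermodular recourse on binary support, the optimal approximation exponent beyond that point is $\tau/p-1$. Our matching lower bound uses general supermodular linear programs, and it remains open whether transportation recourse admits a smaller exponent.

## References

Atamtürk A, Zhang M (2007) Two-stage robust network flow and design under demand uncertainty. *Oper. Res.* 55.

Berlekamp ER (1970) Factoring polynomials over large finite fields. *Math. Comp.* 24.

Bertsimas D, Shtern S, Sturt B (2022) Two-stage sample robust optimization. *Oper. Res.* 70.

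Blanchet J, Murthy K (2019) Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44.

Byeon G (2025) Comparative analysis of two-stage distributionally robust optimization over 1-Wasserstein and 2-Wasserstein balls. arXiv:2501.05619.

Chen L, Ma W, Natarajan K, Simchi-Levi D, Yan Z (2022) Distributionally robust linear and discrete optimization with marginals. *Oper. Res.* 70.

Dobzinski S, Vondrák J (2012) From query complexity to computational complexity. *STOC*.

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62.

Gao R, Kleywegt A (2023) Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48.

Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization.* Springer.

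Guruswami V, Umans C, Vadhan S (2009) Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56.

Hanasusanto GA, Kuhn D (2018) Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Oper. Res.* 66.

Hochbaum DS, Naor J (1994) Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM J. Comput.* 23.

Jiang R, Ryu M, Xu G (2019) Data-driven distributionally robust appointment scheduling over Wasserstein balls. arXiv preprint.

Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. *STOC*.

Linhares A, Swamy C (2019) Approximation algorithms for distributionally robust stochastic optimization with black-box distributions. *STOC*.

Long DZ, Qi J, Zhang A (2024) Supermodularity in two-stage distributionally robust optimization. *Management Sci.* 70.

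Lu M, Ran L, Shen ZJM (2015) Reliable facility location design under uncertain correlated disruptions. *Manufacturing Service Oper. Management* 17.

Matsui T (1996) NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.* 9.

Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.* 171.

Pardalos PM, Vavasis SA (1991) Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1.

Parvaresh F, Vardy A (2005) Correcting errors beyond the Guruswami–Sudan radius in polynomial time. *FOCS*.

Shoup V (1990) New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.* 54.

Subramanyam A, El Tonbari M, Kim K (2020) Data-driven two-stage conic optimization with zero-one uncertainties. arXiv:2001.04934.

Svitkina Z, Fleischer L (2011) Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40.

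Valiant LG, Vazirani VV (1986) NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.

Xie W (2019) Tractable reformulations of distributionally robust two-stage stochastic programs with ∞-Wasserstein distance. arXiv:1908.08454.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43.
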